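\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}{\smallbreak}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\zb}{\bar{z}}
\newcommand{\Kl}{\underline{K}}
\newcommand{\Ku}{\overline{K}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The monotone polar of nonconvex saddle operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rockafellar's saddle operator of a closed proper convex-concave function $K$ on a product $X\times Y$ of Banach spaces is maximal monotone if one factor is reflexive. Using Lipschitz deformations, we define saddle operators for arbitrary $K$. They agree with Rockafellar's in his setting and with Clarke's for locally Lipschitz $K$. When $K$ is closed and proper and one factor is finite-dimensional, we show that the Minty solutions are exactly the centres of the families of hyperbolas along which $K$ decreases. This determines the monotone polar and shows that it lies in the operator. For the largest of our operators, the same holds if $Y$ is reflexive and $K$ is closed, proper and concave in $y$. Conversely, on any two infinite-dimensional spaces there is a closed proper $K$ whose saddle operators are empty, and on any two nonreflexive spaces there is a convex-concave one.
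\end{abstract}


\maketitle

For an operator $T:Z\rightrightarrows Z^*$ on a Banach space, identified with its graph, the \textit{monotone polar} is
$$
T^0:=\{(\zb,\zb^*)\in Z\times Z^*:\la z^*-\zb^*,z-\zb\ra\ge0,\ \forall (z,z^*)\in T\}.
$$
Maximal monotonicity consists of two inclusions: $T\subset T^0$ ($T$ is \textit{monotone}) and $T^0\subset T$ ($T$ is \textit{monotone absorbing}). Jules and Lassonde \cite{JL} found that, for subdifferentials, the second one does not depend on convexity. Lassonde \cite{Las}, building on \cite{CGR}, then described the polar by increase along rays.

Minimax theory is the other classical source of maximal monotone operators. Rockafellar \cite{Roc} proved that $\del_xK\times\del_y(-K)$ is maximal monotone if $K$ is a closed proper convex-concave function on $X\times Y$ and $X$ or $Y$ is reflexive. Our purpose is to find what remains of this theorem without convexity, and on which spaces. The points $\zb$ with $(\zb,0)\in T^0$ are the \textit{Minty solutions}. Their existence is a common substitute for convexity in algorithms for games, see e.g.\ \cite{AFSZ,BLY}.

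The property that replaces increase along rays is
\begin{equation}\tag{H}\label{H}
K(\xb+s(x-\xb),\,y)\le K(x,\,\yb+s(y-\yb)),\quad\forall (x,y)\in X\times Y,\ s\in{]0,1]}.
\end{equation}
It says that $K$ does not increase along the trajectories of the field
$$
V_{\zb}(x,y):=(\xb-x,\ y-\yb),
$$
which are hyperbolas centred at $\zb=(\xb,\yb)$. For locally Lipschitz $K$, the chain rule shows that \eqref{H} characterizes the Minty solutions. A closed saddle function, however, is lower semicontinuous in one variable and upper semicontinuous in the other, at best. It can be neither minimized nor maximized, so the method of \cite{JL,Las} does not apply. The answer now depends on the spaces.
\ps
Section \ref{sub} defines saddle subdifferentials. A new definition is needed, since neither the joint Clarke subdifferential nor the product of the partial ones gives an absorbing operator. Ours is modelled on the deformations of nonsmooth critical point theory \cite{CD,CDM}. Section \ref{mvi} proves a mean value inequality for arbitrary extended real-valued functions when one factor is finite-dimensional. The proof combines a deformation argument in the manner of \cite{CDM} with Brouwer's theorem, used as in Rabinowitz's saddle point theorem \cite{Rab}. Section \ref{minty} characterizes the Minty solutions of closed proper functions, in this case and, for the largest subdifferential, when $Y$ is reflexive and $K$ is concave in $y$. Section \ref{empty} contains the counterexamples.

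Section \ref{polar} describes the polar and concludes that \textit{the saddle operators of all closed proper functions on $X\times Y$ are monotone absorbing if and only if $X$ or $Y$ is finite-dimensional}. For convex-concave functions, the exact condition is that $X$ or $Y$ be reflexive. Saddle functions on nonreflexive spaces were studied by Gossez \cite{Gos}. We do not claim that the existence of some nonreflexive counterexample is new; the point is that there is one on every nonreflexive pair.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Subdifferentials of saddle functions}\label{sub}

Throughout, $X$ and $Y$ are real Banach spaces, $Z:=X\times Y$ carries the maximum norm, and $K:Z\to[-\infty,+\infty]$. We write $z=(x,y)\in Z$ and $\zeta=(p,q)\in Z^*$.

We use Rockafellar's closures. The function $\cl_xK(\cdot,y)$ is the lower semicontinuous hull of $K(\cdot,y)$ if this hull never takes the value $-\infty$, and is the constant $-\infty$ otherwise. The function $\cl_yK(x,\cdot)$ is defined likewise, with the upper semicontinuous hull and $+\infty$. Both operations are idempotent and preserve order. Put $\Kl:=\cl_xK$ and $\Ku:=\cl_yK$, so that $\Kl\le K\le\Ku$. We call $K$ \textit{proper} if $\Kl\not\equiv-\infty$ and $\Ku\not\equiv+\infty$, and \textit{closed} if
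$$
\cl_y\Kl=\Ku,\qquad \cl_x\Ku=\Kl,\qquad K\in\{\Kl,\Ku\}.
$$
The last condition only selects a representative in Rockafellar's equivalence class. We call $K$ \textit{convex-concave} if every $K(\cdot,y)$ and every $-K(x,\cdot)$ has a convex epigraph.

For instance, let $k$ be real-valued on a nonempty set $C\times D$. Its \textit{extension} $K$ equals $+\infty$ if $x\notin C$, and $-\infty$ if $x\in C$, $y\notin D$. It is closed and proper as soon as $K(\cdot,y)$ is lower semicontinuous for $y\in D$ and $K(x,\cdot)$ is upper semicontinuous for $x\in C$.

A point $z$ is a \textit{saddle point} of $K$ if $K(z)$ is finite and $K(x,\cdot)\le K(z)\le K(\cdot,y)$. Rockafellar's subdifferential $\del_{cx}K(z)$ is the set of $\zeta$ such that $z$ is a saddle point of $K-\zeta$.

\begin{lemma}\label{saddle}
Let $K$ be closed and proper. If $\Kl(x,b)\le\Ku(a,y)$ for all $(a,b)\in Z$, then $(x,y)$ is a saddle point of $K$.
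\end{lemma}
\begin{proof}
By properness there is a real number $c$ with $\Kl(x,\cdot)\le c\le\Ku(\cdot,y)$. Taking closures gives $\Ku(x,\cdot)\le c\le\Kl(\cdot,y)$.
\end{proof}

A \textit{deformation at $z$ with velocity $w$} is a family of maps
$$
H_t(z')=z'+tW(z',t),
$$
defined for $z'$ near $z$ and small $t\ge0$, where $W$ is Lipschitz and $W(z,0)=w$. It is a \textit{product deformation} if $W(z',t)=(W_1(x',t),W_2(y',t))$. It has \textit{rate} $r\in\R$ if
$$
K(H_t(z'))\le K(z')+rt\quad\mbox{for all $z'$ near $z$ and all small $t\ge0$.}
$$
Let $E_-(z)$ be the set of pairs $(w,r)$ obtained from all deformations at $z$, and let $E_+(z)\subset E_-(z)$ be the set of those obtained from product deformations. Define
$$
\del_\pm K(z):=\{\zeta\in Z^*:\la\zeta,w\ra\le r,\ \forall(w,r)\in E_\pm(z)\}.
$$
A \textit{saddle subdifferential} of $K$ is any mapping $\del K:Z\rightrightarrows Z^*$ with
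$$
\del_-K\subset\del K\subset\del_+K .
$$

Rescaling $t$ and composing deformations shows that $E_\pm(z)$ are convex cones containing $0$. Continuity of $W$ gives $\del_\pm(K-\zeta)=\del_\pm K-\zeta$. By the contraction principle, $H_t$ has for small $t$ an inverse $G_t$ on a fixed neighbourhood of $z$, and $G_t(z')=z'-tW(G_t(z'),t)$ is Lipschitz in $(z',t)$. Thus $G_t$ is a deformation with velocity $-w$, and it has rate $r$ for $-K$. Hence $\del_\pm(-K)=-\del_\pm K$. We can therefore \textit{exchange the players}, that is, pass from $K$ to $(y,x)\mapsto-K(x,y)$. This preserves closedness, properness and \eqref{H}.

\begin{proposition}\label{classical}
{\rm(a)} For every $K$, $\del_{cx}K\subset\del_-K$.\ps
{\rm(b)} If $K$ is closed, proper and convex-concave, then $\del_-K=\del_+K=\del_{cx}K$.\ps
{\rm(c)} If $K$ is locally Lipschitz, then $\del_-K=\del_+K$ is its Clarke subdifferential.
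\end{proposition}
\begin{proof}
In (a) and (b), it suffices to consider the subgradient $\zeta=0$.

(a) Let $z$ be a saddle point and let $H_t$ be a deformation at $z$ of rate $r$. For small $t>0$, the contraction principle gives $b$ near $y$ with $H_t(x,b)\in X\times\{y\}$. Then
$$
K(z)\le K(H_t(x,b))\le K(x,b)+rt\le K(z)+rt,
$$
so $r\ge0$.

(b) Let $0\in\del_+K(z)$, let $(a,b)\in Z$, and let $\alpha>\Ku(a,y)$ and $\beta<\Kl(x,b)$ be real numbers. Define a product deformation $(x',y')\mapsto(x_t,y_t)$ by
$$
x_t=(1-t)x'+ta,\qquad y'=(1-t)y_t+tb.
$$
For $z'$ near $z$ and small $t$ we have $K(a,y_t)<\alpha$ and $K(x',b)>\beta$. Hence
$$
K(x_t,y_t)\le(1-t)K(x',y_t)+t\alpha\le K(x',y')+t(\alpha-\beta).
$$
Thus $\alpha\ge\beta$, and $z$ is a saddle point by Lemma \ref{saddle}.

(c) Let $K^\circ$ be Clarke's directional derivative \cite{Cla}. Translations show that $(w,r)\in E_+(z)$ whenever $r>K^\circ(z;w)$. The Lipschitz property shows that $K^\circ(z;w)\le r$ whenever $(w,r)\in E_-(z)$.
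\end{proof}

When $Y=\{0\}$, the closed proper functions are the proper lower semicontinuous ones, and our subdifferentials contain Clarke's. The theorem of \cite{Las} concerns smaller subdifferentials and is not superseded.
\ps
\textit{Examples}. The two obvious candidates fail to be absorbing.

(1) Let $K(x,y)=-|y|^{1/2}$ on $\R\times\R$. Its Clarke subdifferential is empty at the origin. Yet $px-qy\ge0$ for every Clarke subgradient $(p,q)$ at any point $(x,y)$.

(2) Let $C=\prod_{n\ge1}[0,4^{-n}]\subset\ell_2$ and $D=[0,1]\subset\R$, and let $K$ be the extension of
$$
k(x,y)=\sum_{n\ge1}2^{-n}|y-4^nx_n|^{1/2}.
$$
If $4^nx_n\ne y$, moving $x_n$ towards $4^{-n}y$ shows that every Clarke subgradient of $K(\cdot,y)$ at $x$ has norm at least $2^{n-1}$. So such a subgradient exists only if $4^nx_n=y$ for all large $n$. In that case $-k(x,\cdot)$ is, near $y$, the sum of a smooth function and $-c|\cdot-y|^{1/2}$ with $c>0$, and $-K(x,\cdot)$ has no Clarke subgradient at $y$. The product of the partial Clarke subdifferentials is thus empty everywhere.
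\ps
Subgradients will be produced by the following lemma.

\begin{lemma}\label{sep}
Fix a sign, and let $z,v\in Z$, $\rho\in\R$ and $M>0$. Assume that
$$
r\ge\lambda\rho-M\|w-\lambda v\|\quad\mbox{for all $(w,r)\in E_\pm(z)$ and $\lambda\ge0$.}
$$
Then $\la\zeta,v\ra\ge\rho$ for some $\zeta\in\del_\pm K(z)$.
\end{lemma}
\begin{proof}
The open convex cone $O:=\R_+(v,\rho)+\{(w,r):r<-M\|w\|\}$ does not meet $E_\pm(z)$. So some continuous linear form is positive on $O$ and nonpositive on $E_\pm(z)$. Since $(0,-1)\in O$, we may write it as $(w,r)\mapsto\la\zeta,w\ra-r$. It remains to note that $(v,\rho)$ is in the closure of $O$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mean value inequality of saddle type}\label{mvi}

Let $V(x,y)=(V_1(x),V_2(y))$ be a Lipschitz vector field on $Z$, and let $z(t)=(x(t),y(t))$, $t\in[0,\tau]$, be one of its trajectories, with $\tau>0$. Put $R:=x([0,\tau])\times y([0,\tau])$.

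The number $\Ku(z(0))$ bounds $K$ from above only on a piece of $\{x(0)\}\times Y$, and $\Kl(z(\tau))$ bounds $K$ from below only on a piece of $X\times\{y(\tau)\}$. To compare them, we push the first piece approximately along $V$ and show that it must hit the second.

\begin{theorem}\label{MV}
Let $X$ or $Y$ be finite-dimensional and let $K:Z\to[-\infty,+\infty]$ be arbitrary. Let $\Omega\supset R$ be open and $\rho:\Omega\to\R$ be continuous, with $\la\zeta,V(z)\ra\le\rho(z)$ for all $z\in\Omega$ and $\zeta\in\del_-K(z)$. Then
$$
\Kl(z(\tau))\le\Ku(z(0))+\int_0^\tau\rho(z(t))\,dt .
$$
\end{theorem}
\begin{proof}
Exchanging the players and reversing time if necessary, we assume $\dim Y<\infty$. We may also assume $\Ku(z(0))<+\infty$ and $\Kl(z(\tau))>-\infty$. By the definition of the closures, $K(x(0),\cdot)$ is then locally bounded above on $Y$, and $K(\cdot,y(\tau))$ is locally bounded below on $X$.

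Let $\phi_t=(\phi^1_t,\phi^2_t)$ be the flow of $V$, and let $\Lambda\ge1$ be a Lipschitz constant of all the $\phi_t$ with $|t|\le\tau$. Let $B\subset Y$ be a closed ball containing every point within distance $1$ of $y([0,\tau])$. By compactness there are $A>0$ and $\delta\in{]0,1/\Lambda]}$ such that $K(x(0),\cdot)\le A$ on $B$ and
\begin{equation}\label{nearR}
\operatorname{dist}(z,R)\le3\Lambda^2\delta\ \Longrightarrow\ z\in\Omega,\quad|\rho(z)|\le A,\quad K(x,y(\tau))\ge-A .
\end{equation}
Fix $M\ge1/\delta$.
\ps
\textit{Step 1: chains.}
Let $c\in\Omega$. Apply Lemma \ref{sep} to $V(c)$ and $\rho(c)+1/M$. Its conclusion fails, so there are a deformation $H_t$ at $c$, of velocity $w$ and rate $r$, and numbers $\lambda\ge0$ and $\mu>\|w-\lambda V(c)\|$ with
$$
r\le\lambda(\rho(c)+1/M)-M\mu .
$$
After rescaling, $\lambda/\tau+\mu/\delta=1$. As $(z,t)\to(c,0)$, the quotient $(H_t(z)-\phi_{\lambda t}(z))/t$ tends to $w-\lambda V(c)$. So there is $\eta_c\in{]0,1/M]}$ such that, for $\|z-c\|\le\eta_c$ and $0\le t\le\eta_c$,
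\begin{gather}
\|H_t(z)-\phi_{\lambda t}(z)\|\le\mu t,\label{move}\\
K(H_t(z))\le K(z)+\lambda t\,(\rho(c)+1/M)-M\mu t.\label{gain}
\end{gather}
For $c\notin\Omega$ we take $H_t=\mathrm{id}$, $\lambda=0$, $\mu=\delta$ and $\eta_c=1/M$. Then \eqref{move} still holds.

We call the passage from such a $z$ to $H_t(z)$ a \textit{move} with centre $c$, length $t$, duration $\lambda t$ and drift $\mu t$. A \textit{chain} is a finite sequence of consecutive moves. Its length $\ell$, duration $\theta$ and drift $d$ are obtained by addition, so that $\ell=\theta/\tau+d/\delta$. If a chain of length at most $1$ leads from $z$ to $z'$, then $\theta\le\tau$, $d\le\delta$, and \eqref{move} gives by telescoping
\begin{equation}\label{track}
\|\phi_{-\theta}(z')-z\|\le\Lambda d .
\end{equation}
A family of chains is \textit{continuous} if the end point, duration and drift depend continuously on the starting point.
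\ps
\textit{Step 2: there is a continuous family of chains of length $1$ starting from the points of $\{x(0)\}\times B$.}

We first claim that every compact $Q\subset Z$ has an open neighbourhood $N$, and an $\ell_0>0$, such that for each $\ell\le\ell_0$ there is a continuous family of chains of length $\ell$ starting from the points of $N$. Cover $Q$ by finitely many open balls with centres $c_i$ and radii $\eta_{c_i}/2$. Let $N$ be their union and $(\pi_i)$ a subordinate continuous partition of unity on $N$. Starting from $z\in N$, make in turn the moves with centre $c_i$ and length $\ell\pi_i(z)$, omitting those of length $0$. Each displaces the point by at most a constant times its length. For small $\ell$ the moves are therefore all allowed, and the family is continuous. This proves the claim.

Now start from the chains of length $0$ on $\{x(0)\}\times B$. Given a continuous family of length $\ell<1$, call $t\in{]0,1-\ell]}$ \textit{feasible} if its chains can be prolonged into a continuous family of length $\ell+t$. Feasible values exist by the claim. If $1-\ell$ is feasible, we are done. Otherwise we prolong by a feasible value larger than half the supremum of the feasible values, and repeat.

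Suppose that this never stops. The added lengths have a finite sum. By \eqref{track} all the chains stay in a bounded set, so by \eqref{move} each move displaces the point by at most a fixed constant times its length. The end point maps thus converge uniformly on $B$. Apply the claim to the compact range of the limit. From some stage on, the end points lie in $N$, so every positive $t\le\min(\ell_0,1-\ell)$ is feasible. Since $1-\ell$ is not feasible, $\ell_0$ is. All later added lengths then exceed $\ell_0/2$, a contradiction.
\ps
\textit{Step 3: one of these chains ends on $X\times\{y(\tau)\}$.}
Let the chain starting from $(x(0),b)$ have end point $(\xi(b),\upsilon(b))$, duration $\theta(b)$ and drift $d(b)$. By \eqref{track} and $\Lambda\delta\le1$, the continuous map
$$
b\longmapsto y(\tau-\theta(b))+b-\phi^2_{-\theta(b)}(\upsilon(b))
$$
sends $B$ into $B$. By Brouwer's theorem it has a fixed point $b$. For the corresponding chain,
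$$
\upsilon=y(\tau),\qquad\|b-y(\tau-\theta)\|\le\Lambda d .
$$
\ps
\textit{Step 4: conclusion.}
Let $z_0,\dots,z_m$ be the points of this chain, $\theta_k$ the duration elapsed at $z_k$, and $c_k$ the centre of the move leaving $z_k$. Applying \eqref{track} to initial parts of the chain, we get
\begin{equation}\label{close}
\|z_k-(x(\theta_k),\,y(\tau-\theta+\theta_k))\|\le2\Lambda^2d,\qquad\|c_k-z_k\|\le1/M .
\end{equation}
So \eqref{nearR} applies to all the $z_k$ and $c_k$, and \eqref{gain} holds for every move. Therefore
\begin{equation}\label{total}
-A\le K(\xi,y(\tau))\le K(x(0),b)+\sum_k(\theta_{k+1}-\theta_k)\rho(c_k)+\frac{\tau}{M}-Md .
\end{equation}
In particular $Md\le2A+\tau(A+1)$.

Let $M\to\infty$. Then $d\to0$ and $\theta=\tau(1-d/\delta)\to\tau$, whence $b\to y(0)$ and $\xi\to x(\tau)$. Each move has duration at most $\tau/M$, and $\max_k\|c_k-z(\theta_k)\|\to0$ by \eqref{close}. The sum in \eqref{total} thus tends to $\int_0^\tau\rho(z(t))\,dt$, and the result follows from \eqref{total}.
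\end{proof}

Taking $V=V_{\zb}$, the constant trajectory $\zb$, $\rho=-1$ and $\tau$ large, we see that, with one factor finite-dimensional, $\del_-K$ is nonempty at points arbitrarily close to any $\zb$ where $\Kl$ and $\Ku$ are finite.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minty variational inequality of saddle type}\label{minty}

We say that $\zb$ is a \textit{Minty solution for $\del K$} if
$$
\la\zeta,V_{\zb}(z)\ra=\la p,\xb-x\ra+\la q,y-\yb\ra\le0,\quad\forall z\in Z,\ \zeta\in\del K(z).
$$
The following facts hold on all Banach spaces.

\begin{proposition}\label{easy}
Let $K$ be closed and proper, and let $\zb\in Z$.\ps
{\rm(a)} If \eqref{H} holds, then $\zb$ is a Minty solution for $\del_+K$ and a saddle point of $K$.\ps
{\rm(b)} Property \eqref{H} holds as soon as, for all $(x,y)\in Z$ and $s\in{]0,1[}$,
\begin{equation}\label{weakH}
\Kl(\xb+s(x-\xb),\,y)\le\Ku(x,\,\yb+s(y-\yb)).
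\end{equation}
\end{proposition}
\begin{proof}
(a) The flow of $V_{\zb}$ is, at each $z$, a product deformation with velocity $V_{\zb}(z)$, and \eqref{H} says that it has rate $0$. Letting $s\to0$ in \eqref{H} gives $\Kl(\xb,y)\le\Ku(x,\yb)$, and Lemma \ref{saddle} applies.

(b) The closures commute with homotheties of $X$ and of $Y$. Applying $\cl_y$ to both sides of \eqref{weakH} gives \eqref{H} for $\Ku$. Applying $\cl_x$ gives it for $\Kl$.
\end{proof}

\begin{theorem}\label{finite}
Let $X$ or $Y$ be finite-dimensional, let $K$ be closed and proper, and let $\del K$ be a saddle subdifferential of $K$. For $\zb\in Z$, these statements are equivalent:\ps
{\rm(a)} $\zb$ is a Minty solution for $\del K$,\ps
{\rm(b)} \eqref{H} holds.
\end{theorem}
\begin{proof}
By Proposition \ref{easy}, it suffices to derive \eqref{weakH} from (a). Apply Theorem \ref{MV} with $V=V_{\zb}$, $\Omega=Z$, $\rho=0$, $\tau=-\log s$ and
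$$
z(t)=(\xb+e^{-t}(x-\xb),\ \yb+e^{t-\tau}(y-\yb)).\qedhere
$$
\end{proof}

When $K$ is concave in $y$, weak compactness can take the place of Brouwer's theorem. We use Troyanski's theorem \cite{Tro}: a reflexive space has an equivalent norm for which $2\|y_n\|^2+2\|y\|^2-\|y_n+y\|^2\to0$ implies $y_n\to y$.

\begin{theorem}\label{concave}
Let $Y$ be reflexive, and let $K$ be closed, proper and concave in $y$. For $\zb\in Z$, these statements are equivalent:\ps
{\rm(a)} $\zb$ is a Minty solution for $\del_+K$,\ps
{\rm(b)} \eqref{H} holds.
\end{theorem}
\begin{proof}
In view of Proposition \ref{easy}, we assume that \eqref{weakH} fails and prove $\neg$(a). We take $\zb=0$, write $V=V_0$, and give $Y$ a Troyanski norm. There are $(a,b)\in Z$, $s\in{]0,1[}$, $\alpha\in\R$ and $\eps>0$ with
$$
\Ku(a,sb)+\eps<\alpha<\Kl(sa,b).
$$
Choose $\delta>0$ so that $\Kl(\cdot,b)$ is bounded below within distance $\delta$ of the segment $[sa,a]$, and exceeds $\alpha$ within distance $\delta$ of $sa$. On
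$$
S:=\{(x,\sigma):s\le\sigma\le1,\ \|x/\sigma-a\|\le\delta\},
$$
with the complete metric $\|x/\sigma-x'/\sigma'\|+|\sigma-\sigma'|$, consider
$$
\Psi(x,\sigma):=\sup_{y\in Y}\big\{K(x,y)-M\|\sigma y-sb\|^2\big\}+N\|x/\sigma-a\|+\eps\sigma .
$$
Since $\Ku=\cl_y\Kl$, the supremum is unchanged if $K$ is replaced by $\Kl$ or $\Ku$. Hence $\Psi$ is lower semicontinuous. Taking $y=b$ shows that it is bounded below, and that $\Psi>\alpha$ where $\sigma=s$.

The function $\Ku(a,\cdot)$ is proper, concave and upper semicontinuous, so it has a continuous affine majorant. We can therefore fix $M>0$ with $\Psi(a,1)<\alpha$. We then fix $N>0$ so large that $\Psi>\alpha$ where $\|x/\sigma-a\|=\delta$. Ekeland's principle \cite{Eke} gives $(x,\sigma)\in S$ with $\Psi(x,\sigma)<\alpha$ and
\begin{equation}\label{eke}
\Psi(x',\sigma')\ge\Psi(x,\sigma)-\tfrac{\eps}{2}\big(\|x'/\sigma'-x/\sigma\|+|\sigma'-\sigma|\big)\quad\mbox{on }S.
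\end{equation}
Note that $\sigma>s$ and $\|x/\sigma-a\|<\delta$.

The function $g:=\Ku(x,\cdot)-M\|\sigma\cdot{}-sb\|^2$ has a finite supremum $m$. It is concave and upper semicontinuous and tends to $-\infty$ at infinity, so it attains $m$ at some point $y$. Every maximizing sequence $(y_n)$ converges to $y$: this follows from $g((y_n+y)/2)\le m$, the concavity of $\Ku(x,\cdot)$ and the choice of the norm. Put $z=(x,y)$, and let $M'$ be a Lipschitz constant of $M\|\cdot{}-sb\|^2$ near $\sigma y$.

Let $(w,r)\in E_+(z)$ come from a product deformation $(H^1_t,H^2_t)$, and let $\lambda\ge0$ and $\gamma>0$. Put $x_t:=H^1_t(x)$, $\sigma_t:=\sigma(1-\lambda t)$ and
$$
g_t:=K(x_t,\cdot)-M\|\sigma_t\cdot{}-sb\|^2,\qquad r':=r+M'\|w-\lambda V(z)\|+\gamma .
$$
Let $U$ be a small closed ball around $y$. For small $t$, each $y'\in U$ equals $H^2_t(y'')$ with $\|y''-y'\|=O(t)$ uniformly, and
$$
\sigma_ty'-\sigma y''=\sigma t\,(W_2(y'',t)-\lambda y').
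$$
So, if $U$ is small enough, we have for all small $t$
\begin{equation}\label{local}
g_t(y')\le g(y'')+r't,\quad\forall y'\in U.
\end{equation}
Since maximizing sequences of $g$ converge to $y$, \eqref{local} provides $\beta>0$ such that $g_t\le m-2\beta$ on the boundary of $U$ for all small $t$. Since $\Ku=\cl_y\Kl$, some interior point $y_1$ of $U$ satisfies $\Kl(x,y_1)-M\|\sigma y_1-sb\|^2>m-\beta$. Hence $g_t(y_1)>m-\beta$ for small $t$. By concavity, $g_t\le m-2\beta$ outside $U$. With \eqref{local}, this gives $\sup g_t\le m+r't$ for small $t$.

Insert $(x_t,\sigma_t)$ in \eqref{eke}. As $\|x_t/\sigma_t-x/\sigma\|\le t\|w-\lambda V(z)\|/\sigma+o(t)$, letting $t\to0$ and then $\gamma\to0$ yields
$$
r\ge\lambda\frac{\eps\sigma}{2}-\Big(M'+\frac{N+\eps}{\sigma}\Big)\|w-\lambda V(z)\| .
$$
By Lemma \ref{sep}, some $\zeta\in\del_+K(z)$ satisfies $\la\zeta,V(z)\ra\ge\eps\sigma/2>0$. Thus (a) fails.
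\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Saddle functions without subgradients}\label{empty}

Both constructions add up copies, at smaller and smaller scales, of a bounded game with no approximately stationary point. The first uses Wald's game \cite{Wal}, in which the larger integer wins. It also uses James's theorem \cite{Jam}: in a nonreflexive Banach space there are vectors $e_i$ of norm at most $1$ and uniformly bounded functionals $e_j^*$ with $\la e_j^*,e_i\ra=1$ for $j\le i$ and $\la e_j^*,e_i\ra=0$ for $j>i$.

\begin{theorem}\label{nonreflexive}
Let $X$ and $Y$ be nonreflexive. There are nonempty bounded closed convex sets $C\subset X$, $D\subset Y$ and a bounded continuous separately affine function on $C\times D$ whose extension $K$ satisfies $\del_{cx}K(z)=\emptyset$ for all $z$.
\end{theorem}
\begin{proof}
Partition the positive integers into infinite sets $I_n$, $n\ge1$, and let
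$$
\Delta:=\Big\{\lambda\in\ell_1:\lambda\ge0,\ \sum_{i\in I_n}\lambda_i=4^{-n}\mbox{ for all }n\Big\}.
$$
With James's vectors in $X$, put $J\lambda:=\sum\lambda_ie_i$. If $\lambda^m\in\Delta$ and $(J\lambda^m)$ converges, then the tails $\sum_{i\ge j}\lambda^m_i=\la e_j^*,J\lambda^m\ra$ converge uniformly in $j$, so $(\lambda^m)$ converges in $\ell_1$. Thus $J$ is an affine homeomorphism of $\Delta$ onto a bounded closed convex set $C$. Define $J':\Delta\to D\subset Y$ in the same way, and put
$$
k(J\lambda,J'\mu):=\sum_n2^{-n}g_n,\qquad g_n:=16^n\sum_{i,j\in I_n}\sgn(j-i)\lambda_i\mu_j\in[-1,1].
$$
Suppose that $(p,q)\in\del_{cx}K(J\lambda,J'\mu)$. Move all the mass that $\lambda$ has in $I_n$ to a single index $i\in I_n$. This displaces $J\lambda$ by at most $2\cdot4^{-n}$, and the new value of $g_n$ tends to $-1$ as $i\to\infty$. Hence $2^{-n}(1+g_n)\le2\cdot4^{-n}\|p\|$. Likewise $2^{-n}(1-g_n)\le2\cdot4^{-n}\|q\|$. So $\|p\|+\|q\|\ge2^n$ for every $n$, which is absurd.
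\end{proof}

In a reflexive space, Wald's game is not available. We use instead a ray running through the vectors of a basic sequence, an idea taken from Klee's fixed point free maps \cite{Kle}. A clock, held by the first player, makes the two players move in turn.

\begin{theorem}\label{infinite}
Let $X$ and $Y$ be infinite-dimensional. There are nonempty closed sets $C\subset X$, $D\subset Y$ and a bounded continuous function on $C\times D$ whose extension $K$ satisfies $\del_+K(z)=\emptyset$ for all $z$.
\end{theorem}
\begin{proof}
\textit{Step 1: the basic game.}
Let $\Gamma:=\{\xi=(\xi_i)_{i\ge0}\in c_0:0\le\xi_i\le1\}$. Take a smooth $\chi\ge0$ on $\R$, equal to $0$ on $]{-\infty},1/4]$ and to $1$ on $[1/2,\infty[$. Take smooth $\gamma_i\ge0$, $i\ge0$, with $\gamma_i=0$ outside $]i-1,i+1[$ and $\sum\gamma_i=1$ on $[0,\infty[$. For $\xi,\eta\in c_0$ put
$$
\nu(\xi):=\sum_i(i+1)\chi(\xi_i),\qquad\psi(\xi,\eta):=\sum_i\gamma_i(\nu(\eta))(1-\xi_i).
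$$
Locally, these are smooth functions of finitely many coordinates, and $0\le\psi\le1$ on $\Gamma\times\Gamma$. If $\psi(\xi,\eta)<1/2$, some $i$ satisfies $\gamma_i(\nu(\eta))>0$ and $\xi_i>1/2$, so that $\nu(\xi)\ge i+1>\nu(\eta)$. Consequently
\begin{equation}\label{half}
\psi(\xi,\eta)+\psi(\eta,\xi)\ge1/2\quad\mbox{on }\Gamma\times\Gamma .
\end{equation}

For $\theta\in\R/2\pi\mathbb{Z}$, let $\alpha(\theta):=\max(\cos\theta,0)^2$ and $\beta(\theta):=\max(\sin\theta,0)^2$. Put $c:=1/(8\pi)$. There is a periodic $C^1$ function $\omega$ with $\omega'=\frac12\sin2\theta-2c$ on $[0,\pi/2]$ and $\omega'=-2c$ on $[\pi/2,2\pi]$, since this derivative has mean zero. Define
$$
h(\theta,\xi,\eta):=\alpha(\theta)\psi(\xi,\eta)-\beta(\theta)\psi(\eta,\xi)+\omega(\theta).
$$
This function is $C^1$, and it is bounded for $\xi,\eta\in\Gamma$.

We claim that for all $\theta$ and all $\xi,\eta\in\Gamma$ there are finitely supported $u,v\ge0$, of $\ell_1$-norm at most $2/c$, such that $u_i=0$ if $\xi_i=1$, $v_i=0$ if $\eta_i=1$, and the derivative of $h$ at $(\theta,\xi,\eta)$ in the direction $(1,u,-v)$ is at most $-c$.

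If $\theta\in[0,\pi/2]$, take $u=v=0$. Here $-\alpha'=\beta'=\sin2\theta$, so the derivative is at most $-2c$ by \eqref{half}.

If $\theta\in[\pi,2\pi]$, then $\beta=\beta'=0$. Take $v=0$. Take $u_i=(1-\xi_i)/c$ for the at most two indices with $\gamma_i(\nu(\eta))>0$, and $u_i=0$ for the others. The derivative is $(\alpha'-\alpha/c)\psi(\xi,\eta)-2c$. It is at most $-c$, because $|\alpha'|\le2\sqrt\alpha\le c+\alpha/c$.

If $\theta\in[\pi/2,\pi]$, then $\alpha=\alpha'=0$. Take $u=0$, and define $v$ as $u$ was defined above, with $\xi$ and $\eta$ exchanged. The derivative is $(-\beta'-\beta/c)\psi(\eta,\xi)-2c\le-c$.
\ps
\textit{Step 2: superposition.}
Choose normalized basic sequences in $X$ and $Y$, indexed as $(e_{n,i})_{n\ge1,\,i\ge-2}$ and $(f_{n,i})_{n\ge1,\,i\ge0}$. Extend their coordinate functionals $x\mapsto x_{n,i}$ and $y\mapsto y_{n,i}$ to $X$ and $Y$. On the closed spans $X_0$ and $Y_0$, the formulas
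$$
\xi^n:=4^n(x_{n,i})_{i\ge0},\qquad\eta^n:=4^n(y_{n,i})_{i\ge0}
$$
define continuous linear maps into $c_0$. Let $D$ be the set of $y\in Y_0$ with $\eta^n\in\Gamma$ for all $n$. Let $C$ be the set of $x\in X_0$ such that, for all $n$, $\xi^n\in\Gamma$ and $4^n(x_{n,-2},x_{n,-1})=(\cos\theta_n,\sin\theta_n)$ for some $\theta_n$. These sets are nonempty and closed, and
$$
k(x,y):=\sum_n2^{-n}h(\theta_n,\xi^n,\eta^n)
$$
is bounded and continuous on $C\times D$.

Near a point $z\notin C\times D$, the extension $K$ takes only infinite values. So the identity has rate $-1$, and $\del_+K(z)=\emptyset$.

Let $z\in C\times D$. Fix $n$ and take $u,v$ from the claim at $(\theta_n,\xi^n,\eta^n)$. Let $H_t$ rotate the coordinates $(x'_{n,-2},x'_{n,-1})$ through the angle $t$, add $t4^{-n}\sum u_ie_{n,i}$ to $x'$, and subtract $t4^{-n}\sum v_if_{n,i}$ from $y'$. This is a product deformation, with velocity of norm at most $(2+2/c)4^{-n}$.

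For $z'$ near $z$ and small $t$, it sends points of $C$ into $C$, and points outside $D$ to points outside $D$. If $z'$ and $H_t(z')$ both lie in $C\times D$, only the $n$th term of $k$ changes, and it decreases by at least $2^{-n-1}ct$. Hence $H_t$ has rate $-2^{-n-1}c$. Any $\zeta\in\del_+K(z)$ would satisfy $(2+2/c)\|\zeta\|\ge2^{n-1}c$ for every $n$, so there is none.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Monotone polar of saddle operators}\label{polar}

A \textit{saddle operator} of $K$ is an operator of the form
$$
T(z)=\{(p,-q):(p,q)\in\del K(z)\},
$$
where $\del K$ is a saddle subdifferential. We write $T_-$, $T_+$ and $T_{cx}$ for the operators obtained by this formula from $\del_-K$, $\del_+K$ and $\del_{cx}K$. Thus $T_{cx}\subset T_-\subset T\subset T_+$, and adding the saddle point inequalities shows that $T_{cx}$ is monotone. Put
$$
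\mathcal{H}_K(\zb):=\{(x^*,y^*)\in Z^*:K-x^*+y^*\mbox{ satisfies \eqref{H} at }\zb\}.
$$
This operator is defined without any subdifferential. For closed proper $K$, Proposition \ref{easy} gives $\mathcal{H}_K\subset T_{cx}$ on all Banach spaces.

\begin{theorem}\label{main}
Let $K$ be closed and proper on $X\times Y$.\ps
{\rm(a)} If $X$ or $Y$ is finite-dimensional, then $T^0=\mathcal{H}_K\subset T$ for every saddle operator $T$ of $K$.\ps
{\rm(b)} If $Y$ is reflexive and $K$ is concave in $y$, or if $X$ is reflexive and $K$ is convex in $x$, then $(T_+)^0=\mathcal{H}_K\subset T_+$.
\end{theorem}
\begin{proof}
We have $(x^*,y^*)\in(T_\pm)^0(\zb)$ exactly when $\zb$ is a Minty solution for $\del_\pm(K-x^*+y^*)$, and $K-x^*+y^*$ is again closed and proper. Since $(T_+)^0\subset T^0\subset(T_-)^0$, part (a) follows from Theorem \ref{finite}. Part (b) follows from Theorem \ref{concave}, after exchanging the players in the second case.
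\end{proof}

For convex-concave $K$ we have $T_+=T_{cx}$, so (b) contains Rockafellar's theorem. We can now identify the pairs of spaces on which these results hold.

\begin{theorem}\label{spaces}
For Banach spaces $X$ and $Y$, these statements are equivalent:\ps
{\rm(a)} $X$ or $Y$ is finite-dimensional,\ps
{\rm(b)} $T^0=\mathcal{H}_K$ for every closed proper $K$ and every saddle operator $T$ of $K$,\ps
{\rm(c)} every saddle operator of every closed proper $K$ is monotone absorbing,\ps
{\rm(d)} every closed proper $K$ has a saddle operator with nonempty graph.\ps
\noindent
If $K$ is restricted to convex-concave functions, each of {\rm(b)}, {\rm(c)} and {\rm(d)} holds if and only if $X$ or $Y$ is reflexive.
\end{theorem}
\begin{proof}
Theorem \ref{main}(a) shows that (a) implies (b). Next, (b) implies (c) because $\mathcal{H}_K\subset T$, and (c) implies (d) because the polar of the empty graph is $Z\times Z^*$. Theorem \ref{infinite} shows that $\neg$(a) implies $\neg$(d).

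For convex-concave $K$, the only saddle operator is $T_{cx}$, by Proposition \ref{classical}. The same argument then applies, with Theorems \ref{main}(b) and \ref{nonreflexive}.
\end{proof}

With one factor finite-dimensional, convexity is responsible for the inclusion $T\subset T^0$ and is also necessary for it.

\begin{corollary}
Let $X$ or $Y$ be finite-dimensional, let $K$ be closed and proper, and let $T$ be a saddle operator of $K$. Then $T$ is monotone if and only if it is maximal monotone, if and only if $K$ is convex-concave.
\end{corollary}
\begin{proof}
It only remains to show that $K$ is convex-concave when $T$ is monotone. In that case $T\subset T^0\subset T_{cx}$, so $\del_-K\subset\del_{cx}K$. Let $\xb=\sum\lambda_ia_i$ and $\yb=\sum\mu_jb_j$ be finite convex combinations with positive weights, where $\Ku(a_i,\cdot)<+\infty$ and $\Kl(\cdot,b_j)>-\infty$. The saddle point inequalities give, for all $z$ and all $\zeta\in\del_-K(z)$,
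$$
\la\zeta,V_{\zb}(z)\ra\le\rho_0(z):=\sum_i\lambda_i\Ku(a_i,y)-\sum_j\mu_j\Kl(x,b_j).
$$
The function $\rho_0$ is upper semicontinuous and never equals $+\infty$.

Suppose that $\rho_0(\zb)<0$. A partition of unity provides a continuous real-valued $\rho\ge\rho_0$ with $\rho(\zb)<0$. Apply Theorem \ref{MV} to
$$
z(t)=(\xb+e^{-t}(a_1-\xb),\ \yb+e^{t-\tau}(b_1-\yb)).
$$
These trajectories stay in a fixed compact set and spend a bounded time outside any given neighbourhood of $\zb$. So the integral tends to $-\infty$ as $\tau\to\infty$. But $\Ku(z(0))$ stays bounded above and $\Kl(z(\tau))$ stays bounded below, a contradiction. Hence $\rho_0(\zb)\ge0$.

Taking a single $b_j$, we get $\Kl(\xb,y)\le\sum\lambda_i\Ku(a_i,y)$ for every $y$, this being trivial when $\Kl(\cdot,y)\equiv-\infty$. Applying $\cl_y$ shows that $\Ku$ is convex in $x$, and then so is $\Kl=\cl_x\Ku$. Concavity in $y$ follows by exchanging the players.
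\end{proof}

We do not know whether Theorem \ref{main}(b) holds for the smaller operator $T_-$.

\end{document}
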